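# A Short Proof of Bias Mitigation for Federated Learning with Spatially Correlated Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clients join federated training in correlated sets of random size, averaging their gradients gives a biased update. Harrak et al. stated that importance weights estimated online restore the convergence of FedSGD for smooth nonconvex objectives. In this paper, we give a short proof of their theorem from one pathwise descent inequality and the variance of a sample mean. No concentration inequality is used. The resulting bound is explicit, has no exponential term, and implies the original one. The argument also avoids two unjustified steps in the original proof.

*Index Terms:* Federated Learning, Importance Weighting, Correlated Participation

## I. Introduction

In federated learning (FL) over a sensing network, the server does not choose which clients report. A sensor transmits when it detects an event, and neighboring sensors tend to detect the same events. Some clients therefore carry more weight than others in the server's average. The natural remedy is to estimate each client's mean weight and divide by it.

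The main theorem of Harrak, Egan, Goursaud, Alberi Morel and Conte [1, Theorem 2] states that FedSGD with this correction converges at rate $\tilde O(1/\sqrt T)$. Their proof keeps the estimated weights in both the drift and the noise of the update. It then splits the estimation error according to whether the estimate is clipped. One part is bounded by Hoeffding's inequality, and the other by a likelihood ratio for a conditional distribution.

In this paper, we compare the update with the one that uses the *exact* weights. Three observations then give the theorem.

- The difference between the two updates enters the descent inequality only through its squared norm, whatever its dependence on the current round.
- Clipping moves an estimate toward the true weight, so the clipping event needs no analysis.
- The variance assumption of [1] already bounds the product of a client's weight variance and the second moment of its gradient. The estimation error depends on exactly this product.

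The first and third observations also close two gaps. In [1, Eq. (21)], the estimated weights are treated as known before the round, although they depend on that round's active set. In the same display, a bound assumed for the global gradient is applied to each local gradient. We need neither step, and we keep the estimator, the step size and both assumptions unchanged.

### A. Related Work

Inverse probability weighting goes back to Horvitz and Thompson [2]. In FL, the mean weights induced by active sets of random size also appear in [3]. Wang and Ji [4] estimate weights online for independent clients, and exclude the current round from the estimate so that their analysis applies. Sun et al. [5] include the current round and treat Markovian participation with active sets of fixed size. Both [4] and [5] allow local steps, which we do not consider, and both assume bounded gradient heterogeneity. Morishita [6] studies exact and plug-in weights and the error floor caused by a bounded weight error. We know of no proof of the theorem of [1] other than the argument given there.

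Our tools are standard. The telescoping argument is that of Ghadimi and Lan [7]. Lemma 1 is a variant of the biased SGD bound of Ajalloeian and Stich [8, Lemmas 2 and 3], whose bias is a function of the iterate. We argue pathwise, as in [9], so that the bias may be correlated with the noise. Replacing a factor that depends on the current sample by one that does not is familiar from the analysis of AdaGrad [10]. Our contribution is to combine these ideas with the third observation above into a short and complete proof.

## II. System Model

### A. Federated Learning

A server and $M$ clients seek to minimize

$$F(w)=\frac1M\sum_{m=1}^M F_m(w),\qquad F_m(w)=\mathbb E[f_m(w,\xi_m)],\tag{1}$$

over $w\in\mathbb R^d$. Let $w^*$ be a minimizer.

**Assumption 1.** *The gradient $\nabla F$ is $\beta$-Lipschitz, and $\|\nabla F(w)\|^2\le D$ for all $w$.*

We take $D>0$, since otherwise every point is stationary. In round $t$, the minibatch gradient of client $m$ is

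$$\Delta_{m,t}(w)=\frac1K\sum_{k=1}^K\nabla f_m\big(w,\xi_t^{(m,k-1)}\big),\qquad \mathbb E[\Delta_{m,t}(w)]=\nabla F_m(w).\tag{2}$$

We abbreviate $\Delta_{m,t}=\Delta_{m,t}(w_{t-1})$. FedSGD averages over the active set $\mathcal M_t\subseteq[M]$:

$$w_t=w_{t-1}-\eta\sum_{m=1}^M Z_{m,t}\Delta_{m,t},\qquad Z_{m,t}=\frac{\mathbf 1\{m\in\mathcal M_t\}}{|\mathcal M_t|}\in[0,1].\tag{3}$$

If $\mathcal M_t$ is empty, we set $Z_{m,t}=0$.

### B. Client Participation

The sets $\mathcal M_t$ are i.i.d. over time. Their common distribution is arbitrary, which allows any correlation between clients. Define

$$c_m=\mathbb E[Z_{m,t}],\qquad v_m=\operatorname{Var}(Z_{m,t}).\tag{4}$$

The *history* at round $t$ consists of $w_0$ and all the randomness of earlier rounds. We write $\mathbb E_t$ for expectation given the history.

We use the usual sampling model, in which the history, the set $\mathcal M_t$, and the collection of minibatches of round $t$ are independent. Minibatches of different clients may be dependent, and those of idle clients are never used. It follows that

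$$\mathbb E_t[Z_{m,t}\Delta_{m,t}(w)]=c_m\nabla F_m(w).\tag{5}$$

The sampling model is left implicit in [1], whose proofs rely on (5). Appendix D shows that the theorem of [1] also holds when the data depend on the active set, provided that (5) holds.

## III. Convergence Analysis

The second assumption of [1] bounds the variance of each client's contribution.

**Assumption 2.** *For all $w$, $t$ and $m$,*

$$\mathbb E_t\big[\|Z_{m,t}\Delta_{m,t}(w)-c_m\nabla F_m(w)\|^2\big]\le\frac{\sigma^2}{M}.\tag{6}$$

For comparison with the main result, we first record the bound for unweighted FedSGD. All proofs are in the Appendix.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose also that $\frac1M\sum_m\|\nabla F_m(w)\|^2\le D$ for all $w$. For $\eta=1/\sqrt T$ and $T\ge4\beta^2$, the iterates (3) satisfy*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_{t-1})\|^2\le\frac{2\mathbb E[F(w_0)-F(w^*)]}{\sqrt T}+\frac{2M\beta\sigma^2}{\sqrt T}+MD\sum_{m=1}^M\Big|\frac1M-c_m\Big|^2.\tag{7}$$

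This is [1, Theorem 1], with the condition on local gradients that its proof uses made explicit. Section V shows that (7) can fail without that condition. The main theorem does not need it.

## IV. Bias Mitigation

The last term of (7) does not decrease with $T$. To remove it, the scheme of [1] fixes $\delta>0$ and estimates $c_m$ by

$$\hat c_{m,t}=\max\{\overline Z_{m,t},\delta\},\qquad \overline Z_{m,t}=\frac1t\sum_{i=1}^tZ_{m,i}.\tag{8}$$

The server then performs the update

$$w_t=w_{t-1}-\frac\eta M\sum_{m=1}^M\frac{Z_{m,t}\Delta_{m,t}}{\hat c_{m,t}}.\tag{9}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $c_m>\delta>0$ for all $m$, and set*

$$V=\frac{\sigma^2}{M^2}\sum_{m=1}^M\frac1{c_m^2}\le\frac{\sigma^2}{M\delta^2}.$$

*For $\eta=1/\sqrt T$ and $T\ge4\beta^2$, the iterates (9) satisfy*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_{t-1})\|^2\le\frac{2\mathbb E[F(w_0)-F(w^*)]}{\sqrt T}+\frac{2\beta V}{\sqrt T}+\frac1T\sum_{t=1}^T\frac{V}{t\delta^2}.\tag{10}$$

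*In particular, the left side is $O(1/\sqrt T)$.*

The bound asserted in [1, Theorem 2], for some $0<R<\infty$ independent of $T$, is

$$\frac{2\mathbb E[F(w_0)-F(w^*)]}{\sqrt T}+\frac{2\beta\sigma^2}{M\delta^2\sqrt T}+\frac DT\sum_{t=1}^T\sum_{m=1}^M\left(2\Big|1-\frac{c_m}\delta\Big|^2e^{-2t(c_m-\delta)^2}+\frac R{t\delta^2}\right).\tag{11}$$

For any positive $R\ge V/(MD)$, each term on the right of (10) is at most the corresponding term of (11), even with the exponentials deleted. Theorem 2 therefore contains the original statement, with an explicit $R$ that depends on neither $T$ nor $\delta$.

## V. A Two-Client Example

The following example illustrates both theorems and is not used in their proofs. Let $M=2$, $d=1$, $w_0=0$, and

$$F(w)=\sqrt{1+w^2},\qquad F_1(w)=F(w)+4w,\qquad F_2(w)=F(w)-4w,$$

with exact local gradients. Let $\mathcal M_t=\{1\}$ with probability $3/4$, and $\mathcal M_t=\{2\}$ otherwise. Assumptions 1 and 2 hold with $\beta=D=1$ and $\sigma^2=75/8$, so the right side of (7) tends to $1/4$.

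Without weighting, $F'\ge-1$ gives $w_t\le-\eta\sum_{i\le t}s_i$, where $s_i=3$ if $\mathcal M_i=\{1\}$ and $s_i=-5$ otherwise. The $s_i$ are i.i.d. with mean $1$ and variance $12$. For each $t\ge T^{3/4}$, Chebyshev's inequality gives $w_t\le-T^{1/4}/2$ with probability at least $1-48T^{-3/4}$. The left side of (7) therefore tends to $1$. Hence Assumptions 1 and 2 alone do not imply (7).

With weighting and any $\delta<1/4$, Theorem 2 shows that the same quantity is $O(1/\sqrt T)$.

## VI. Conclusion

Importance-weighted FedSGD is unbiased SGD plus a perturbation whose mean square in round $t$ is at most $V/(t\delta^2)$. This fact and one descent inequality prove the main theorem of [1], with explicit constants and without a tail bound for the weight estimator.

## Appendix

### A. Preliminaries

Write $g_t=\nabla F(w_{t-1})$ and $\varepsilon_{m,t}=Z_{m,t}\Delta_{m,t}-c_m\nabla F_m(w_{t-1})$. By (5) and (6), $\mathbb E_t[\varepsilon_{m,t}]=0$ and $\mathbb E\|\varepsilon_{m,t}\|^2\le\sigma^2/M$.

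**Lemma 1.** *Let Assumption 1 hold, with $\eta=1/\sqrt T$ and $T\ge4\beta^2$. Suppose that $w_t=w_{t-1}-\eta(g_t+b_t+n_t)$, where $b_t$ and $n_t$ are square integrable and $\mathbb E_t[n_t]=0$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|^2\le\frac{2\mathbb E[F(w_0)-F(w^*)]}{\sqrt T}+\frac1T\sum_{t=1}^T\Big(\frac{2\beta}{\sqrt T}\,\mathbb E\|n_t\|^2+\mathbb E\|b_t\|^2\Big).$$

*Proof.* By smoothness, $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, and $2\beta\eta\le1$,

$$\begin{aligned}
\frac2\eta\big(F(w_t)-F(w_{t-1})\big)&\le-2\langle g_t,g_t+b_t+n_t\rangle+\beta\eta\|g_t+b_t+n_t\|^2\\
&\le-2\langle g_t,g_t+b_t+n_t\rangle+\|g_t+b_t\|^2+2\beta\eta\|n_t\|^2\\
&=-\|g_t\|^2+\|b_t\|^2-2\langle g_t,n_t\rangle+2\beta\eta\|n_t\|^2.
\end{aligned}$$

Sum over $t$, use $F(w_T)\ge F(w^*)$, take expectations, and divide by $T$. The inner product has mean zero because $g_t$ is bounded and determined by the history. ∎

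### B. Proof of Theorem 1

The update (3) has the form in Lemma 1, with $n_t=\sum_m\varepsilon_{m,t}$ and $b_t=\sum_m(c_m-\frac1M)\nabla F_m(w_{t-1})$. The Cauchy–Schwarz inequality gives $\mathbb E\|n_t\|^2\le M\sigma^2$ and $\|b_t\|^2\le MD\sum_m|c_m-\frac1M|^2$. ∎

### C. Proof of Theorem 2

The update (9) has the form in Lemma 1, with

$$n_t=\frac1M\sum_{m=1}^M\frac{\varepsilon_{m,t}}{c_m},\qquad b_t=\frac1M\sum_{m=1}^M\frac{c_m-\hat c_{m,t}}{c_m\hat c_{m,t}}\,Z_{m,t}\Delta_{m,t}.$$

Here $\mathbb E_t[n_t]=0$, and convexity of $\|\cdot\|^2$ gives $\mathbb E\|n_t\|^2\le V$. It remains to show that $\mathbb E\|b_t\|^2\le V/(t\delta^2)$.

Since $c_m>\delta$, we have $|\hat c_{m,t}-c_m|\le|\overline Z_{m,t}-c_m|$. Together with $\hat c_{m,t}\ge\delta$ and convexity, this gives

$$\|b_t\|^2\le\frac1{M\delta^2}\sum_{m=1}^M\frac{(\overline Z_{m,t}-c_m)^2\,\|Z_{m,t}\Delta_{m,t}\|^2}{c_m^2}.\tag{12}$$

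A client with $v_m=0$ contributes zero almost surely, so let $v_m>0$. For fixed vectors $x,y$,

$$\mathbb E\|Z_{m,t}x-y\|^2=v_m\|x\|^2+\|c_mx-y\|^2\ge v_m\|x\|^2.$$

Applying this in (6), conditionally on the minibatch, yields

$$v_m\,\mathbb E\|\Delta_{m,t}(w)\|^2\le\frac{\sigma^2}M\qquad\text{for all }w.\tag{13}$$

Now condition on the history and on $\mathcal M_t$. This fixes $w_{t-1}$ and $\overline Z_{m,t}$ and leaves the law of the minibatch unchanged. Using $Z_{m,t}\le1$, (13), and $\operatorname{Var}(\overline Z_{m,t})=v_m/t$, we obtain

$$\mathbb E\big[(\overline Z_{m,t}-c_m)^2\|Z_{m,t}\Delta_{m,t}\|^2\big]\le\frac{v_m}t\cdot\frac{\sigma^2}{Mv_m}=\frac{\sigma^2}{Mt}.\tag{14}$$

Substituting into (12) gives $\mathbb E\|b_t\|^2\le V/(t\delta^2)$, and Lemma 1 gives (10). ∎

### D. Data That Depend on the Active Set

This part is needed only for a more general reading of the model in [1]. Let the minibatches of a round depend on its active set, with the pair still independent of the history, and assume (5). We show that the bound (11) still holds. Appendix C applies unchanged up to (12), so only (14) must be replaced.

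Let $L$ bound $\|\nabla F_m(w)\|^2$ for all $w$ and all clients with $v_m>0$. The proof in [1] takes $L=D$. For these clients, (5) and (6) give $\mathbb E_t\|Z_{m,t}\Delta_{m,t}\|^2\le\sigma^2/M+c_m^2L$. Moreover,

$$t^2(\overline Z_{m,t}-c_m)^2\le2\Big(\sum_{i<t}(Z_{m,i}-c_m)\Big)^2+2.$$

The right side is determined by the history and has mean at most $2t$. Hence (12) gives $\mathbb E\|b_t\|^2\le2(V+L)/(t\delta^2)$, and Lemma 1 gives (11) for any positive $R\ge2(V+L)/(MD)$.

Finally, a finite $L$ need not be assumed. If client $m$ is idle with probability $q>0$, restricting (6) to that event gives $qc_m^2\|\nabla F_m(w)\|^2\le\sigma^2/M$. If it is never idle, then $Z_{m,t}\ge1/M$, and (2) and (6) give

$$\big(c_m\mathbb E[1/Z_{m,t}]-1\big)\|\nabla F_m(w)\|=\left\|\mathbb E\left[\frac{Z_{m,t}\Delta_{m,t}(w)-c_m\nabla F_m(w)}{Z_{m,t}}\right]\right\|\le\sqrt M\,\sigma.$$

When $v_m>0$, the factor on the left is positive by the strict form of Jensen's inequality. ∎
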